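\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}

\title{The Minimax Rate of Hybrid-Order Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hybrid-order federated learning (HO-FL) lets a device with little memory train the bottom of a model by zeroth-order (ZO) queries and the top by first-order (FO) backpropagation. Its existing non-convex guarantee scales with the average ZO dimension, does not improve with cohort size or local work, and has an error floor under non-uniform sampling. We determine the best possible rate. First, we give a tracking variant of HO-FL that uses the same assumptions, query budget and uplink budget. It has linear speedup and a smaller dimension factor, and it can remove the floor under any sampling distribution that covers all clients. Second, we prove a matching lower bound for all randomized algorithms with the same hybrid oracle, including those that select clients adaptively or reuse samples. For horizons beyond a burn-in and at most exponential in the ZO dimensions, the two bounds agree up to an absolute constant, for every profile of order boundaries, cohort size and heterogeneity level. The optimal dimension factor is a mixed norm of the boundary profile, with exponents $2/5$ and $2/3$. With small cohorts, a fraction $\alpha$ of devices with ZO cost $D$ contributes $\alpha^3D$ to it, in place of $\alpha D$.
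\end{abstract}

\section{Introduction}

Backpropagation stores activations, and many edge devices cannot hold them. ZO optimization needs only forward passes, but each pass reveals just one directional derivative. Chen, Wu, Ma and Chen~\cite{hofl} combine the two in HO-FL. Client $i$ treats the first $d_i$ parameters by ZO queries and the others by backpropagation, with $d_i$ set by its memory.

Suppose that each of $T$ rounds selects $K$ of $N$ clients, including client $i$ with probability $Kp_i$. Each selected client processes $E$ minibatches with $q$ finite differences apiece. The main theorem of~\cite{hofl} bounds the expected squared gradient norm at a random iterate by
\begin{equation}\label{eq:old}
O\Bigg(\sqrt{\frac{1+\frac1q\sum_ip_id_i}{T}}\Bigg)+6\zeta^2\chi^2(p),
\qquad \chi^2(p):=N\sum_i\Big(p_i-\frac1N\Big)^2 .
\end{equation}
Here $\zeta$ measures data heterogeneity, and the hidden constant grows with $N$. According to this bound, one must either pay for the average ZO dimension or favor the strong devices and accept a permanent error. No lower bound accompanies it. We therefore ask: \emph{how much must memory-limited devices slow down federated training?}

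We answer this question up to an absolute constant. Place client $i$ in tier $b$ if it needs about $2^b$ minibatches to probe its whole ZO segment, and let $\alpha_b$ be the fraction of clients in tier $b$. When the data are heterogeneous enough that no client can be ignored, the minimax rate is
\begin{equation}\label{eq:new}
\Theta\Bigg(\sqrt{\frac{L\Delta\sigma^2\,\cD}{KET}}\Bigg),\qquad
\cD=\Big(\sum_b(\alpha_b^32^b)^{2/5}\Big)^{5/2}+\frac KN\Big(\sum_b(\alpha_b^22^b)^{2/3}\Big)^{3/2},
\end{equation}
where $L$, $\Delta$ and $\sigma^2$ bound the smoothness, initial gap and noise variance. For general $\zeta$, the rate is the minimum over a single cut parameter of a term of this form plus a bias term.

The improvement has two sources. A group holding a fraction $\alpha$ of the clients contributes an $\alpha L$-smooth part of the objective, so its gradient changes slowly and can be averaged for a long time. Moreover, different tiers need long averages on different coordinates, so their lag errors are nearly orthogonal. Our contributions are the following.
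\begin{itemize}
\item \textbf{A stronger convergence theorem.} A tracking variant of HO-FL improves on~\eqref{eq:old} for every admissible $p$. Its leading term has an absolute constant, gains a factor $\sqrt{KE}$, and has a smaller dimension factor. Its bias depends on freely chosen aggregation weights and can be made zero (Theorem~\ref{thm:upper}).
\item \textbf{Optimal dimension-aware sampling.} We give explicit sampling probabilities and aggregation weights that attain the minimax rate (Section~\ref{sec:sampling}).
\item \textbf{A matching lower bound.} No algorithm with the same oracle can do better by more than an absolute constant, whatever its local updates or selection rule (Theorem~\ref{thm:minimax}).
\end{itemize}

\section{Related Work}

\paragraph{Zeroth-order and hybrid-order federated learning.}
FedZO~\cite{fedzo} has linear speedup when all clients are purely ZO. HO-SFL~\cite{hosfl} and HERON-SFL~\cite{heron} use one common order boundary in split learning. HO-FL~\cite{hofl} introduced client-specific boundaries. We adopt its model and assumptions, including the linear surrogate of~\cite{hosfl}.

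\paragraph{Unequal noise and gradient memory.}
For FO clients with variances $\sigma_i^2$, Chen, Wei and Luo~\cite{cwl} prove that the optimal variance factor is $(\frac1N\sum_i\sigma_i)^2$ when only the average objective is $L$-smooth. HO-FL assumes that every client is $L$-smooth, and we use this to go below that factor. A $2/3$-power mean of the $\sigma_i$ appears in their lower bound for variance-reduced methods, without a matching algorithm.

The ingredients of our method have clear precedents. Storing one gradient per component goes back to SAG~\cite{sag} and is used for clients in MIFA~\cite{mifa}. Coordinate-wise memory appears in SEGA~\cite{sega} and in ZO coordinate momentum~\cite{jaguar}. Refreshing smoother components less often is the idea behind gradient sliding~\cite{lan}. Dorn et al.~\cite{dorn} use client-specific averaging windows to track drifting convex objectives. What we add is the joint choice of windows and probe frequencies across nested ZO segments, and the proof that it is optimal.

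\paragraph{Lower bounds.}
Chains of hidden directions underlie the FO lower bounds of~\cite{carmon,arjevani}. For a single ZO objective, bounds that multiply the dimension and accuracy costs were recently proved on balls~\cite{zhang} and on the whole space~\cite{xia}. Xia and Yuan~\cite{xia} gate each step of a chain by a hidden direction in a separate workspace, and our instance shares this feature. These results do not cover clients with different oracles or a heterogeneity constraint. To obtain the exponents in~\eqref{eq:new}, we let the tiers open each gate by a weighted vote, using keys that expire at different speeds.

\section{Hybrid-Order Federated Optimization with Tracking}\label{sec:method}

\paragraph{Problem formulation.}
We seek a stationary point of $f=\frac1N\sum_{i=1}^Nf_i$ on $\R^d$, where $f_i(w)=\E_\xi\,\ell(w;\xi)$ and $\xi$ is a minibatch of client $i$. The first $d_i$ coordinates form the client's ZO segment $w^{\rm ZO}$. Let $f_{i,\rm ZO}$ be its bottom network, and let $\delta_i$ be the gradient of the loss with respect to the boundary activation at $(w,\xi)$. The surrogate
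$\mathcal L_i(v)=\langle\delta_i,f_{i,\rm ZO}(\xi;v)\rangle$ satisfies $\nabla\mathcal L_i(w^{\rm ZO})=\nabla_{w^{\rm ZO}}\ell(w;\xi)$.

A \emph{hybrid call} to client $i$ at $(w,\xi)$ returns the loss, the derivatives $\partial_j\ell(w;\xi)$ for $j>d_i$, and the values of $\mathcal L_i$ at $q+1$ adaptively chosen points. One local step of HO-FL is one hybrid call. A round consists of $E$ calls to each of $K$ distinct clients.

\paragraph{Client sampling.}
Fix a probability vector $p$ with $0<p_i\le1/K$. The cohorts $S_t$ are i.i.d., have size $K$, and satisfy $\Pr(i\in S_t)=Kp_i$. Dependent rounding~\cite{depround} is one way to draw them.

\paragraph{A cut and its tiers.}
The server fixes a cut $m\in\{d_1,\dots,d_N\}$. Coordinates $j\le m$ form the \emph{lower zone} and are aggregated with a probability vector $\omega$. Coordinates $j>m$ form the \emph{upper zone} and are aggregated with a probability vector $\omega'$, supported on the $N_m:=|\{i:d_i\le m\}|$ clients that backpropagate through all of them. Thus no client probes above the cut. Put
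\[
D_i=\max\Big\{1,\Big\lceil\frac{\min(d_i,m)}q\Big\rceil\Big\},\qquad
b_i=\lceil\log_2D_i\rceil,\qquad \cT_b=\{i:b_i=b\},\qquad\alpha_b=\frac{|\cT_b|}N .
\]
All four depend on $m$. Sums over $b$ range over nonempty tiers.

\paragraph{A hybrid-order local step.}
Chunk $k$ of client $i$ consists of the coordinates $j\le\min(d_i,m)$ with $\lceil j/q\rceil=k$. The client draws a fresh minibatch and, independently, a chunk $k\in\{1,\dots,D_i\}$ with probability $(\sqrt k-\sqrt{k-1})/\sqrt{D_i}$. At the broadcast model $w_t$ it \emph{observes}
\begin{equation}\label{eq:obs}
\widehat g_{ij}=\frac{\mathcal L_i(w_t^{\rm ZO}+\mu e_j)-\mathcal L_i(w_t^{\rm ZO})}\mu\quad(j\text{ in chunk }k),
\qquad\widehat g_{ij}=\partial_j\ell(w_t;\xi)\quad(j>d_i).
\end{equation}

\paragraph{Client uploads and server aggregation.}
The server keeps a vector $\bar g_i$ for each client. Each observation of coordinate $j$ triggers the update
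\begin{equation}\label{eq:track}
\bar g_{ij}\leftarrow(1-\beta)\bar g_{ij}+\beta\widehat g_{ij},
\end{equation}
with gain $\beta=\beta_i$ in the lower zone and $\beta=\beta_i'$ in the upper zone. Entries with zero aggregation weight are ignored. The $E$ updates of an FO coordinate require only one weighted sum from the client. An upload therefore has at most $Eq+d-d_i$ numbers, as in HO-FL. Unlike in HO-FL, clients do not move the model locally, and the server stores $N$ vectors.

\begin{algorithm}[ht]
\caption{HO-FL with tracking}\label{alg}
\begin{algorithmic}[1]
\Require $w_0,p,m,\omega,\omega',\mu$; gains and step size $\eta$ from Appendix~\ref{app:param}.
\State $\bar g_i\gets0$ for all $i$; $t_0\gets\lfloor T/2\rfloor$.
\For{$t=0,\dots,T-1$}
\State Draw $S_t$ and broadcast $w_t$.
\State Each $i\in S_t$ performs~\eqref{eq:obs} $E$ times, and the server applies~\eqref{eq:track}.
\State $v_t\gets\sum_i\omega_i\bar g_i$ on the lower zone and $\sum_i\omega_i'\bar g_i$ on the upper zone.
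\State $w_{t+1}\gets w_t-\eta v_t$ if $t\ge t_0$, and $w_{t+1}\gets w_t$ otherwise.
\EndFor
\State \Return $\widehat w$, drawn uniformly from $w_{t_0},\dots,w_{T-1}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Theoretical Assumptions}

We use the assumptions of~\cite{hofl}, with $L,\Delta,\sigma>0$.

\begin{assumption}\label{ass}
\textup{(a)} Each $f_i$ is $L$-smooth, and $f(w_0)-\inf f\le\Delta$.
\textup{(b)} For a fresh minibatch of client $i$, $\nabla\ell(w;\xi)$ has mean $\nabla f_i(w)$ and variance at most $\sigma^2$.
\textup{(c)} Every surrogate $\mathcal L_i$ is $L_s$-smooth.
\textup{(d)} For all $w$,
$H(w):=\frac1N\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le a_{\rm H}\|\nabla f(w)\|^2+\zeta^2$.
\end{assumption}

\subsection{Non-Convex Convergence Rate}

Define $\chi^2=\max\{\chi^2(\omega),\chi^2(\omega')\}$ and
\begin{equation}\label{eq:V}
V=\Bigg[\sum_b\Bigg(\sum_{i\in\cT_b}\sqrt{\frac{2^b\omega_i^3}{p_i}}\Bigg)^{4/3}\Bigg]^{3/2},\qquad
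V'=\Bigg(\sum_i\sqrt{\frac{(\omega_i')^3}{p_i}}\Bigg)^2 .
\end{equation}

\begin{theorem}[Informal Statement of Non-Convex Convergence]\label{thm:upper}
Under Assumption~\ref{ass}, if $a_{\rm H}\chi^2\le1/12$ and $\mu$ is small enough, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla f(\widehat w)\|^2\le145\sqrt{\frac{L\Delta\sigma^2(V+V')}{KET}}+4\zeta^2\chi^2+O\Big(\frac{1+\max_iD_i/E}T\Big).
\]
\end{theorem}
Theorem~\ref{thm:formal} gives the remainder explicitly. Its constant depends on no parameter beyond those hidden in~\eqref{eq:old}, provided the nonzero weights obey the coverage bound $\epsilon/N$ that~\cite{hofl} imposes on $p$.

\paragraph{Theoretical generality.}
Take $m=\max_id_i$ and $\omega=\omega'=p$. The condition on $a_{\rm H}$ is then that of~\cite{hofl}, and
\[
V+V'\le3\Big(\sum_ip_i\sqrt{D_i}\Big)^2\le3\bar D,\qquad\bar D:=1+\frac1q\sum_ip_id_i .
\]
Since $\max_iD_i\le N\bar D/\epsilon$, the remainder is $O(\bar D/T)$, the square of the rate in~\eqref{eq:old}. Thus Theorem~\ref{thm:upper} gives~\eqref{eq:old} for all $T\ge\bar D$, which includes the range treated in~\cite{hofl}, and its leading term gains at least a factor of order $\sqrt{KE}$. If instead both weight vectors are uniform, then $\chi^2=0$ for every $p$. The floor disappears, and Assumption~\ref{ass}(d) is not needed in Theorem~\ref{thm:formal}.

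\section{Optimal Dimension-Aware Client Sampling}\label{sec:sampling}

\paragraph{Problem formulation.}
Consider all randomized algorithms that run for $T$ rounds. They may choose cohorts and calls using every earlier reply, including replies from other clients in the same round. They may reuse minibatches and may output any point. The minimax risk is
\[
\mathfrak R=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\|\nabla f(\widehat w)\|^2 ,
\]
where instances satisfy Assumption~\ref{ass} with $a_{\rm H}=0$. The ZO dimensions $d_i$ are fixed. The number of FO parameters is unrestricted, as it is in~\eqref{eq:old}.

\paragraph{The policy.}
For the tiers of a cut $m$, let
\[
Z_1=\sum_b(\alpha_b^32^b)^{2/5},\qquad Z_2=\sum_b(\alpha_b^22^b)^{2/3},\qquad\cD_m=Z_1^{5/2}+\frac KNZ_2^{3/2},
\]
\begin{equation}\label{eq:Phi}
\Phi(m)=\underbrace{\sqrt{\frac{L\Delta\sigma^2}{KET}}\Bigg(\sqrt{\cD_m}+\sqrt{\frac K{N_m}}\Bigg)}_{\text{optimization}}
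+\underbrace{\zeta^2\Big(\frac N{N_m}-1\Big)}_{\text{representation bias}} .
\end{equation}
Choose $m$ to minimize $\Phi$. Let $\omega$ be uniform on all clients and $\omega'$ uniform on $\{i:d_i\le m\}$. Take any probability vector $p$ with $\min\{\tilde p_i,1/K\}\le p_i\le1/K$, where
\begin{equation}\label{eq:p}
\tilde p_i=\frac13\Bigg(\frac1N+\frac{\mathbf 1\{d_i\le m\}}{N_m}+\frac{(\alpha_b^32^b)^{2/5}}{Z_1N\alpha_b}\Bigg)\qquad(i\in\cT_b).
\end{equation}
Such a $p$ exists because $\sum_i\tilde p_i=1\le N/K$.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
There are absolute constants $c,C>0$ and a polynomial $C_\star$ in $N$, $L\Delta/\sigma^2$, $\sigma^2/(L\Delta)$ and $\zeta^2/(L\Delta)$ with the following property. Let $T\ge C_\star(E+\max_id_i/q)$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} with the policy above satisfies $\E\|\nabla f(\widehat w)\|^2\le C\min_m\Phi(m)$ on every instance.
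\item[(ii)] If each $d_i$ is either at most $q$ or at least $C\log(2NKET)$, then $\mathfrak R\ge c\min_m\Phi(m)$.
\end{enumerate}
\end{theorem}
The proof is in Appendices~\ref{app:lower} and~\ref{app:minimax}.

\paragraph{The cost of weak devices.}
Take $m=\max_id_i$. Suppose a fraction $\alpha$ of the clients have $D_i=D$ and the rest are fully FO. Then $\cD_m\asymp1+\alpha^3D+\frac KN\alpha^2D$. For $\alpha=D^{-1/3}$ and $K\le\alpha N$ this is a constant, so the federation converges at the FO rate with no bias. In the same example, the floor-free case of~\eqref{eq:old} has dimension factor $D^{2/3}$. The importance-sampling factor of~\cite{cwl}, evaluated at ZO variances $\sigma^2D_i$, is $D^{1/3}$.

In general $Z_1^{5/2}\le2(\frac1N\sum_iD_i^{1/3})^3$, and even this cube-root mean is not sharp. For $n$ tiers with $\alpha_b\asymp2^{-b/3}$ it has order $n^3$, whereas $Z_1^{5/2}\asymp n^{5/2}$.

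\paragraph{Which clients to favor.}
The policy of~\cite{hofl} samples strong devices more often. The last term of~\eqref{eq:p} does the reverse: among tiers of equal size, it favors the weaker one. Strong devices are favored through the upper zone, and the resulting bias is temporary. For fixed $\zeta>0$, the optimal cut equals $\max_id_i$ once $T$ is large.

\section{Conclusion}

We determined the minimax rate of hybrid-order federated learning up to an absolute constant and gave an algorithm that attains it. The upper bound concerns a modified algorithm, and we claim no better rate for direct model averaging. We have not optimized the burn-in or run experiments. The lower bound concerns scalar access to the bottom segment, which is what the HO-FL update uses. It does not cover methods that exploit the entries of the boundary activations or of $\delta_i$.

\appendix
\section{Convergence Analysis}

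\subsection{Parameters}\label{app:param}

Set $\theta=\frac14\sqrt{\sigma^2(V+V')T/(KEL\Delta)}$. In the lower zone, discard clients of weight zero, and for $i\in\cT_b$ put
\[
a_i=\sqrt{\frac{2^b\omega_i^3}{p_i}},\qquad A_b=\sum_{i\in\cT_b}a_i,\qquad
h_i=\frac{\theta a_i}{(A_bV)^{1/3}},\qquad
\beta_i=\min\Big\{1,\frac{2^b\omega_i}{KEp_ih_i}\Big\}.
\]
Let $\theta_b=\sum_{i\in\cT_b}h_i$. Since $\sum_bA_b^{4/3}=V^{2/3}$,
\begin{equation}\label{eq:budget}
\sum_b\theta_b^2=\theta^2,\qquad
\sum_i\omega_i^2\beta_i\le\frac1{KE}\sum_i\frac{a_i^2}{h_i}=\frac V{KE\theta}.
\end{equation}
Define $\beta_i'$ by the same formulas with $(\omega',V')$ in place of $(\omega,V)$ and with $D_i=1$, $b_i=0$ for all clients. Under this substitution, \eqref{eq:budget} and the two lemmas below also hold in the upper zone. Finally, let $B$ be the larger of the two zones' values of $\sum_i\frac{\omega_i}{Kp_i}(1+2D_i/E)$, and set
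\[
\Lambda=B+6\theta,\qquad\eta=\frac1{10L\Lambda}.
\]
Note that $\Lambda\ge1$. All iterates have finite second moments, by induction on $t$.

\subsection{Moments of the Tracking Error}

Fix a client $i$ and a coordinate $j$ in the zone. One call observes $j$ with probability $\pi_{ij}$, where $\pi_{ij}=1$ for FO coordinates and $\pi_{ij}\ge1/(2\sqrt{\lceil j/q\rceil D_i})$ otherwise. Define the window
\[
\tau_{ij}=\frac1{Kp_i}\Big(1+\frac1{E\beta_i\pi_{ij}}\Big).
\]
Let $X_t$ be $1-\beta_i$ raised to the number of observations of $j$ by client $i$ in round $t$. It is independent of earlier rounds. From $(1-x)^E\le1/(1+Ex)$ we get
\begin{equation}\label{eq:X}
\E X_t^2\le\E X_t=1-Kp_i\big(1-(1-\beta_i\pi_{ij})^E\big)\le1-1/\tau_{ij}.
\end{equation}
Write $s_{ij,t}=\partial_jf_i(w_t)-\partial_jf_i(w_{t-1})$, with $w_{-1}=w_0$. By linearity of~\eqref{eq:track}, after round $t$,
\[
\bar g_{ij}-\partial_jf_i(w_t)=e^{\rm init}_{ij,t}+e^{\rm lag}_{ij,t}+e^{\rm noise}_{ij,t}+e^{\rm fd}_{ij,t}.
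\]
The first two terms obey $e^{\rm init}_t=X_te^{\rm init}_{t-1}$ and $e^{\rm lag}_t=X_t(e^{\rm lag}_{t-1}-s_t)$, starting from $-\partial_jf_i(w_0)$ and $0$. The last two start from $0$ and follow~\eqref{eq:track}, with $\widehat g_{ij}$ replaced by $\partial_j\ell(w_t;\xi)-\partial_jf_i(w_t)$ and by $\widehat g_{ij}-\partial_j\ell(w_t;\xi)$, respectively. For a scalar or vector process, write $\|x\|_T^2=\sum_{t=0}^{T-1}\E\|x_t\|^2$.

\begin{lemma}[Tracking Errors]\label{lem:track}
We have $|e^{\rm fd}_{ij,t}|\le\mu L_s/2$ and
\[
\E(e^{\rm init}_{ij,t})^2\le e^{-(t+1)/\tau_{ij}}(\partial_jf_i(w_0))^2,\qquad
\|e^{\rm lag}_{ij}\|_T\le2\tau_{ij}\|s_{ij}\|_T,\qquad
\Big\|\sum_i\omega_ie_i^{\rm noise}\Big\|_T^2\le\frac{T\sigma^2V}{KE\theta}.
\]
\end{lemma}
\begin{proof}
Each finite difference has error at most $\mu L_s/2$, and~\eqref{eq:track} takes convex combinations. The bound on $e^{\rm init}$ follows from~\eqref{eq:X}. Since $e^{\rm lag}_{t-1}-s_t$ is determined before round $t$, \eqref{eq:X} also gives
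$\|e^{\rm lag}_{ij}\|_T\le(1-\frac1{2\tau_{ij}})(\|e^{\rm lag}_{ij}\|_T+\|s_{ij}\|_T)$. Rearranging proves the lag bound.

Let $\sigma_{ij}^2(w)$ be the variance of $\partial_j\ell(w;\xi)$ at client $i$. One observation changes the conditional second moment $x$ of the noise term to
\[
(1-\beta_i)^2x+\beta_i^2\sigma_{ij}^2(w_t)\le(1-\beta_i)x+\beta_i\cdot\beta_i\sigma_{ij}^2(w_t).
\]
With $\bar X=\E X_t<1$, a whole round therefore gives
\[
\E(e^{\rm noise}_{ij,t})^2\le\bar X\,\E(e^{\rm noise}_{ij,t-1})^2+(1-\bar X)\beta_i\,\E\sigma_{ij}^2(w_t).
\]
Sum over $t$, divide by $1-\bar X$, and sum over $j$. This yields $\|e_i^{\rm noise}\|_T^2\le T\beta_i\sigma^2$.

Now condition on all cohorts and chunks, which are drawn independently of the minibatches. The gradient noises of successive calls remain martingale differences. Each coordinate of $e_{i,t}^{\rm noise}$ is a fixed linear combination of those belonging to client $i$. Distinct clients are therefore orthogonal, and~\eqref{eq:budget} completes the proof.
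\end{proof}

\subsection{Near-Orthogonality of the Tiers}

\begin{lemma}\label{lem:orth}
For any vectors $x_i$ on the zone with $\|x_i\|\le1$, we have $\|\sum_i\omega_i\tau_i\odot x_i\|\le\Lambda$, where $\odot$ is the coordinate-wise product. In particular, $\omega_i\tau_{ij}\le\Lambda$.
\end{lemma}
\begin{proof}
We may assume $x_i\ge0$. Let $\varphi_b(j)=\sqrt{\lceil j/q\rceil/2^b}\;\mathbf 1\{j\le q2^b\}$. For $i\in\cT_b$ we have $1/\beta_i\le1+KEp_ih_i/(2^b\omega_i)$ and $1/\pi_{ij}\le\min\{2D_i,\,1+2^{b+1}\varphi_b(j)\}$. Hence
\[
\omega_i\tau_{ij}\le\frac{\omega_i}{Kp_i}\Big(1+\frac{2D_i}E\Big)+2^{-b}h_i+2h_i\varphi_b(j).
\]
The first term contributes at most $B$ to the norm. The second contributes at most $\sum_b2^{-b}\theta_b\le\sqrt{4/3}\,\theta$. For the third, let $z_b=\sum_{i\in\cT_b}h_ix_i$, so that $\|z_b\|\le\theta_b$. Since $\varphi_b\varphi_{b'}\le2^{-|b-b'|/2}$ pointwise,
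\[
\Big\|\sum_b\varphi_b\odot z_b\Big\|^2\le\sum_{b,b'}2^{-|b-b'|/2}\theta_b\theta_{b'}
\le\theta^2\sum_{k\in\mathbb Z}2^{-|k|/2}=(1+\sqrt2)^2\theta^2 .
\]
Finally, $\sqrt{4/3}+2(1+\sqrt2)<6$.
\end{proof}

\subsection{Formal Non-Convex Convergence Guarantee}

Let $G_0=\sum_i\|\nabla f_i(w_0)\|^2$, and let $\omega_{\min}$ be the least positive entry of $\omega$ and $\omega'$.

\begin{theorem}\label{thm:formal}
Under Assumption~\ref{ass}, if $a_{\rm H}\chi^2\le1/12$, then for all $T\ge1$ and $\mu>0$,
\[
\E\|\nabla f(\widehat w)\|^2\le145\sqrt{\frac{L\Delta\sigma^2(V+V')}{KET}}+4\zeta^2\chi^2+\mathcal E_T,\qquad
\mathcal E_T=\frac{54L\Delta B}T+8G_0e^{-\frac{\omega_{\min}T}{2\Lambda}}+2\mu^2L_s^2m .
\]
\end{theorem}
\begin{proof}
Write $g_t=\nabla f(w_t)$, $T'=T-t_0\ge T/2$, and $Y=\sum_{t\ge t_0}\E\|v_t\|^2$. Since $\eta L\le1/2$, smoothness gives, for $t\ge t_0$,
\[
f(w_{t+1})\le f(w_t)-\frac\eta2\|g_t\|^2-\frac\eta4\|v_t\|^2+\frac\eta2\|v_t-g_t\|^2 .
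\]
Summing,
\begin{equation}\label{eq:descent}
\sum_{t\ge t_0}\E\|g_t\|^2\le20L\Lambda\Delta-\frac Y2+\sum_{t\ge t_0}\E\|v_t-g_t\|^2 .
\end{equation}
The error $v_t-g_t$ is the sum of the four aggregated tracking errors and a weighting bias. We bound their expected squared norms, summed over $t\ge t_0$ and over both zones.
\begin{itemize}
\item By Lemma~\ref{lem:track}, the noise contributes at most $T\sigma^2(V+V')/(KE\theta)$, and the finite differences at most $T'\mu^2L_s^2m/4$.
\item The initial error contributes at most $T'G_0e^{-\omega_{\min}T/(2\Lambda)}$. This uses Jensen's inequality, $t+1\ge T/2$, and $\tau_{ij}\le\Lambda/\omega_{\min}$.
\item Smoothness of $f_i$ gives $\sum_j\|s_{ij}\|_T^2\le L^2\eta^2Y$. By Minkowski's inequality and Lemmas~\ref{lem:track} and~\ref{lem:orth}, the lag in one zone contributes at most
$\sum_j(2\sum_i\omega_i\tau_{ij}\|s_{ij}\|_T)^2\le4\Lambda^2L^2\eta^2Y$. The two zones together give $0.08\,Y$.
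\item In the lower zone, the weighting bias is $\sum_i(\omega_i-\frac1N)(\nabla f_i(w_t)-g_t)$, and likewise with $\omega'$ in the upper zone. By Cauchy--Schwarz in each zone, it contributes at most $\chi^2\sum_{t\ge t_0}\E H(w_t)$.
\end{itemize}
Apply $\|x_1+\dots+x_5\|^2\le6\sum_{k\le4}\|x_k\|^2+3\|x_5\|^2$, with $x_5$ the bias. In~\eqref{eq:descent}, the term $-Y/2$ absorbs the lag. Since $3a_{\rm H}\chi^2\le1/4$,
\[
\frac34\E\|\nabla f(\widehat w)\|^2\le\frac{40L\Lambda\Delta}T+\frac{12\sigma^2(V+V')}{KE\theta}+6G_0e^{-\frac{\omega_{\min}T}{2\Lambda}}+\frac32\mu^2L_s^2m+3\zeta^2\chi^2 .
\]
Substituting $\Lambda=B+6\theta$ and the value of $\theta$ proves the theorem.
\end{proof}

To bound the remainder, suppose $p_i,\omega_{\min}\ge\epsilon/N$ and $\mu^2L_s^2m\le L\Delta/T$, and let $D=\max_iD_i$. Then $B\le(N/\epsilon)(1+2D/E)$ and $V+V'\le3DN/\epsilon$. Also $G_0\le N(2(1+a_{\rm H})L\Delta+\zeta^2)$. The inequalities $e^{-x}\le\min\{1,x^{-2}\}$ and $\min\{1,x^2+y\}\le x+y$ give
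$e^{-\omega_{\min}T/(2\Lambda)}\le3B/(\omega_{\min}T)+288\theta^2/(\omega_{\min}T)^2$. Therefore
\begin{equation}\label{eq:rem}
\mathcal E_T\le C'L\Delta\,\frac{1+D/E}T,
\end{equation}
where $C'$ is a polynomial in $N/\epsilon$, $a_{\rm H}$, $\sigma^2/(L\Delta)$ and $\zeta^2/(L\Delta)$. This gives Theorem~\ref{thm:upper}.

\section{A Lower Bound for Hybrid Oracles}\label{app:lower}

From here on, $C$ denotes an absolute constant that may change from line to line, and $Q=KET$.

A \emph{design} consists of disjoint nonempty groups of clients $\mathcal G_b$, with fractions $\alpha_b=|\mathcal G_b|/N$ and weights $\lambda_b>0$ summing to one. Each group has two \emph{registers}, which are sets of $n_b$ coordinates each. All registers are disjoint. For $i\in\mathcal G_b$, let $\varrho_i=(q+2)/n_b$ if both registers of the group lie in the ZO segment of client $i$, and let $\varrho_i=1$ otherwise. Define
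\[
P_b=\Big\lceil\frac{\sqrt{\lambda_b}}{\alpha_b}\Big\rceil,\qquad
\iota_i=\frac{\lambda_b^2P_b\varrho_i}{\alpha_b^2},\qquad
\cI=\max_{|S|=K}\sum_{i\in S}\iota_i,\qquad
\kappa=\sum_b\lambda_b\Big(\frac1{\alpha_b}-1\Big),
\]
with $\iota_i=0$ for clients in no group.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c_0>0$ such that $\mathfrak R\ge\varepsilon^2/1024$ whenever some design satisfies
\[
\varepsilon^2\le c_0L\Delta,\qquad\varepsilon^4\le\frac{c_0L\Delta\sigma^2}{ET\,\cI},\qquad\kappa\varepsilon^2\le c_0\zeta^2,\qquad
\min_bn_b\ge2\log\frac{8N(Q+2)L\Delta}{\varepsilon^2}.
\]
\end{proposition}

The instance is a chain of $M$ doors. A door opens when groups of sufficient total weight have their current keys in their registers. A key of group $b$ lasts for $P_b$ doors and can be learned only from that group.

\subsection{The Hard Instance}

Besides the registers, the variables are a clock $s\in\R$ and links $x_1,\dots,x_M\in\R^{\bar n}$, where $\bar n=8M(Q+1)$. The clock and links lie beyond coordinate $\max_id_i$. The instance does not depend on any other coordinate. Write $y_{b,j}$ for the first register of group $b$ when $j$ is odd and for the second when $j$ is even, and write $y_b$ for the pair.

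The hidden objects are independent \emph{targets} $v_k$, uniform on the standard basis of $\R^{\bar n}$, and \emph{keys} $u_{b,j}\sim\mathcal N(0,I/n_b)$, for $1\le k,j\le M$. Fix the following smooth functions. Their first two derivatives can be bounded independently of dimension.
\begin{itemize}
\item $a$ and $W$ are radial, nonincreasing in the radius, and $[0,1]$-valued. We have $a(z)=1$ for $\|z\|\le\frac1{16}$ and $a(z)=0$ for $\|z\|\ge\frac18$. The function $W$ is constant near $0$, has radial derivative at most $-1$ on $[\frac1{16},\frac18]$, and vanishes for $\|z\|\ge\frac14$.
\item $\rho$ is a radial $1$-Lipschitz map with $\rho(z)=z$ for $\|z\|\le3$ and $\|\rho\|\le4$.
\item $\Gamma:\R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
\item $\Psi:\R\to[0,1]$ equals $1$ on $[-1,0]$ and vanishes outside $(-\frac32,\frac12)$.
\item $\psi:\R\to\R$ is nondecreasing, with $\psi'\ge1$ on $[-\frac12,\frac12]$ and $\psi'=0$ outside $(-1,1)$.
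\end{itemize}
Put $j_b(k)=\lceil k/P_b\rceil$, $a_k=a(x_k-v_k)$, $a_0=1$, $a_{M+1}=0$, and define
\begin{align*}
o_k&=\Psi(s-k)\,\Gamma\Big(\sum_b\lambda_b\,a\big(y_{b,j_b(k)}/\sqrt{\lambda_b}-u_{b,j_b(k)}\big)\Big),\\
\gamma_k&=a_{k+1}+a_{k-1}(1-a_k)(1-a_{k+1})\,o_k,\qquad\phi_k=4+\langle v_k,\rho(x_k)\rangle\in[0,8],\\
\mathcal C&=\sum_{k=1}^M(1-2a_k)\psi(s-k)+(1-s)_+^2+(s-M)_+^2,\\
F_0&=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\sum_{k=1}^M\gamma_k\phi_k+C_1\mathcal C-C_2\sum_{k=1}^MW(x_k-v_k),\\
h_b(s,y;\tilde u)&=\sqrt{\lambda_b}\sum_{j=1}^M\Psi(s/P_b-j)\,\big\langle\tilde u_j,\,P_b\,\rho(y_{b,j}/P_b)\big\rangle .
\end{align*}
The absolute constants $C_1$ and then $C_2$ are fixed in Lemma~\ref{lem:stat}. Write $h_b$ for $h_b(\cdot\,;u_b)$. Clients in $\mathcal G_b$ have $F_i=F_0-h_b/\alpha_b$, and other clients have $F_i=F_0$. The average is $F=F_0-\sum_bh_b$.

Call $j$ \emph{active} for group $b$ if $s/P_b-j\in(-\frac32,\frac12)$. At most two indices are active, and they use different registers. If the active $\tilde u_j$ have norm at most $U$, differentiation shows that $h_b(\cdot\,;\tilde u)$ satisfies
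\begin{equation}\label{eq:hint}
\|\nabla h_b\|\le CU\sqrt{\lambda_b},\qquad|\partial_sh_b|\le CU\sqrt{\lambda_b}\,\|y_b\|,\qquad\|\nabla^2h_b\|\le CU\sqrt{\lambda_b}/P_b .
\end{equation}
The argument of $\Gamma$ in $o_k$ has squared gradient norm at most $C\sum_b\lambda_b=C$, and its Hessian is block diagonal with bounded blocks. Hence the first two derivatives of $o_k$ are bounded by absolute constants.

\begin{lemma}[No Early Stationary Points]\label{lem:stat}
If all keys have norm at most $2$ and $\|x_M-v_M\|>\frac14$, then $\|\nabla F\|^2\ge1/512$.
\end{lemma}
\begin{proof}
Suppose that $\|\nabla F\|^2<1/512$.

\emph{Step 1: each $a_k$ is locally $0$ or $1$.} Suppose $\|x_k-v_k\|\in[\frac1{16},\frac18]$. The $W$ term then contributes a vector of norm at least $C_2$ to $\nabla_{x_k}F$, and the other terms contribute at most $C(1+C_1)$. We choose $C_2$ large enough to exclude this.

\emph{Step 2: the completed links form a prefix.} By Step 1,
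\[
\nabla_{x_k}F=x_k-\gamma_kD\rho(x_k)^\top v_k+\nu(x_k-v_k),
\]
where $\nu\ge0$, and $\nu=0$ if $\|x_k-v_k\|\ge\frac14$. Suppose $a_k=0$ and $\gamma_k=1$. For $\|x_k\|\le3$ this gradient equals $(1+\nu)(x_k-v_k)$ and has norm at least $\frac18$. For $\|x_k\|>3$ its norm is at least $2$. So this case is impossible. In particular, $a_k=0$ implies $a_{k+1}=0$. Since $a_M=0$, there is $J\le M$ with $a_k=\mathbf 1\{k<J\}$. Among the $\gamma_k$, only $\gamma_J=o_J$ now depends on $(s,y)$, and we must have $o_J<1$.

\emph{Step 3: the clock lies in $(J-1,J)$.} We have $\nabla_yF=y-\phi_J\nabla_yo_J-\sum_b\nabla_yh_b$. The vectors $\nabla_yh_b$ are orthogonal, so~\eqref{eq:hint} gives $\|y\|\le C$. By~\eqref{eq:hint} and Cauchy--Schwarz, $|\partial_sF-C_1\partial_s\mathcal C|\le C$, with a constant independent of $C_1$ and $C_2$.

If $s\ge J$, every term of $\partial_s\mathcal C$ is nonnegative. Either some $k\in[J,M]$ has $|s-k|\le\frac12$, or $s\ge M+\frac12$. Thus $\partial_s\mathcal C\ge1$. If $s\le J-1$, every term is nonpositive. Either some $k\in[1,J-1]$ has $|s-k|\le\frac12$, or $s\le\frac12$. Thus $\partial_s\mathcal C\le-1$. We choose $C_1$ large enough to exclude both cases.

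\emph{Step 4: the registers have a large gradient.} Fix $b$, and let $j=j_b(J)$, $z=y_{b,j}$ and $u=u_{b,j}$. Step 3 gives $s/P_b\in(j-1,j)$. So $\Psi(s/P_b-j)=1$, and no other key of this register is active. Hence
\[
\nabla_zF=z-\sqrt{\lambda_b}\,D\rho(z/P_b)^\top u+\nu(z-\sqrt{\lambda_b}\,u).
\]
The last term comes from $-\phi_Jo_J$. Its coefficient satisfies $\nu\ge0$, and $\nu=0$ if $\|z\|>3$. For $\|z\|\le3$ the gradient equals $(1+\nu)(z-\sqrt{\lambda_b}u)$, and for $\|z\|>3$ its norm is at least $1$. Consequently $\|\nabla_zF\|\ge\sqrt{\lambda_b}/16$ whenever $a(z/\sqrt{\lambda_b}-u)<1$. Since $o_J<1$ and $\Psi(s-J)=1$, such groups have total weight above $\frac12$. This gives $\|\nabla F\|^2\ge1/512$, a contradiction.
\end{proof}

\begin{lemma}[Regularity]\label{lem:reg}
There is an absolute constant $C_0\ge1$ such that, if all keys have norm at most $2$, then each $F_i$ is $C_0$-smooth, $F(0)-\inf F\le C_0M$, and $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\le C_0\kappa$. Moreover, independent $\xi_j\sim\mathcal N(0,\varsigma^2I_{n_b})$ satisfy $\E\|\nabla h_b(\cdot\,;\xi)\|^2\le C_0\lambda_bn_b\varsigma^2$.
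\end{lemma}
\begin{proof}
The $k$th summands of $F_0$ have bounded values and Hessians, and they involve at most three consecutive links. They are locally independent of $(s,y)$ unless $|s-k|\le2$. Their total Hessian is therefore a bounded block-banded matrix plus at most five bounded matrices. The remaining terms of $F_0$ are $C$-smooth. By~\eqref{eq:hint} and the choice of $P_b$, so is $h_b/\alpha_b$.

Each register $z$ of group $b$ contributes at least $\frac12\|z\|^2-2\sqrt{\lambda_b}\|z\|\ge-2\lambda_b$ to $\frac12\|y\|^2-\sum_bh_b$. Hence $F\ge-CM$, while $F(0)\le CM$.

With $z_b=\nabla h_b$, the heterogeneity equals $\sum_b\|z_b\|^2/\alpha_b-\|\sum_bz_b\|^2$. For $b\ne b'$, use
$2|\langle z_b,z_{b'}\rangle|\le\frac{\alpha_{b'}}{\alpha_b}\|z_b\|^2+\frac{\alpha_b}{\alpha_{b'}}\|z_{b'}\|^2$. This bounds the heterogeneity by $2\sum_b(1/\alpha_b-1)\|z_b\|^2\le C\kappa$. The last claim follows from~\eqref{eq:hint}.
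\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Samples and scaling.}
Let $M=\lfloor L\Delta/(C_0^2\varepsilon^2)\rfloor$. For small $c_0$ we have $M\ge L\Delta/(2C_0^2\varepsilon^2)$. A sample of a client in $\mathcal G_b$ consists of independent vectors
\[
\tilde u_j=u_{b,j}/\alpha_b+\xi_j,\qquad\xi_j\sim\mathcal N(0,\varsigma_b^2I),\qquad\varsigma_b^2=\frac{\sigma^2}{C_0\varepsilon^2\lambda_bn_b}.
\]
Its loss is $F_0-h_b(\cdot\,;\tilde u)$. Other clients have loss $F_0$. Start at $w_0=0$, and rescale each loss $\ell$ to $\frac{C_0\varepsilon^2}L\ell(\frac{Lw}{C_0\varepsilon})$, which multiplies gradients by $\varepsilon$. Take the identity as every bottom network, so that $\mathcal L_i(v)=\langle\nabla_{w^{\rm ZO}}\ell,v\rangle$ is linear. By Lemma~\ref{lem:reg}, Assumption~\ref{ass} holds with $a_{\rm H}=0$ whenever all keys have norm at most $2$. We continue in unscaled variables.

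\paragraph{What one call measures.}
A call to $i\in\mathcal G_b$ involves at most two active vectors $\tilde u_j$. Suppose both registers lie in the client's ZO segment. The loss and the FO derivatives then depend on $\tilde u_j$ only through $\langle\tilde u_j,\rho(y_{b,j}/P_b)\rangle$, and each surrogate value requires one more inner product. Otherwise, $n_b$ inner products determine $\tilde u_j$. In both cases, the reply can be computed from $F_0$ and at most $\varrho_in_b$ adaptive linear measurements of each active $\tilde u_j$.

Orthonormalize each measurement direction against those already used for the same sample and key, and skip directions in their span. This loses no information. The noise in each remaining measurement is $\mathcal N(0,\varsigma_b^2)$ and is independent of the hidden objects and of the past, even when samples are reused. We say that such a measurement adds $1/(\alpha_b^2\varsigma_b^2)$ to the \emph{exposure} of the key.

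\paragraph{An idealized run.}
After each call, \emph{reveal} every key $u_{b,j}$ whose exposure exceeds $n_b^2$. Door $k$ is \emph{locked} if the groups whose key $u_{b,j_b(k)}$ is revealed have total weight at most $\frac14$. Reveal the targets $v_k$ for all $k$ before the first locked door. Answer each call as above, except that in $F_0$ we replace by zero every occurrence of $a$ or $W$ centered at an unrevealed object. The history of this run consists of the algorithm's randomness, the measurements, and the revealed objects.

Some door stays locked throughout. To see this, let $k_b$ count the revealed keys of group $b$. Then
\[
k_b\le\sum_{\text{calls to }i\in\mathcal G_b}\frac{2\varrho_in_b}{\alpha_b^2\varsigma_b^2n_b^2},\qquad\text{so}\qquad
\sum_b\lambda_bP_bk_b\le\frac{2C_0\varepsilon^2ET\,\cI}{\sigma^2}\le\frac M4
\]
for small $c_0$. A key of group $b$ serves at most $P_b$ doors. Unlocking all $M$ doors would thus force this sum above $M/4$. In particular, $v_M$ is never revealed.

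Let $J$ be the first locked door. In the modified $F_0$ we have $o_J\equiv0$ and $a_k\equiv0$ for $k\ge J$, so $\gamma_k\equiv0$ for $k\ge J$. The modified $F_0$ therefore depends only on revealed objects. It follows that, given the history, each unrevealed target is still uniform.

Measurement directions and decisions to reveal are functions of the past, so the likelihood factors over the keys. Between calls, an unrevealed key of dimension $n=n_b$ thus has a Gaussian posterior with precision $nI+A$, where $\operatorname{tr}A$ is its exposure and is at most $n^2$. By the AM--GM inequality, its density is at most $(n/\pi)^{n/2}$. A ball of radius $\frac14$ has volume at most $(\pi e/(8n))^{n/2}$. Its posterior probability is therefore at most $(e/8)^{n/2}\le e^{-n/2}$.

\paragraph{Comparison with the real run.}
Call a query point or the output a \emph{hit} if $\|x_k-v_k\|\le\frac14$ for an unrevealed target, or $\|y_{b,j}/\sqrt{\lambda_b}-u_{b,j}\|\le\frac14$ for an unrevealed key. There are $Q+1$ such points to consider and at most $NM$ keys. Gaussian concentration gives $\Pr(\|u_{b,j}\|>2)\le e^{-n_b/2}$. So the probability that the idealized run has a hit, or that some key has norm above $2$, is at most
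\[
\frac{M(Q+1)}{\bar n}+NM(Q+2)\,e^{-\min_bn_b/2}\le\frac14 .
\]
Without a hit, the replaced terms vanish near every query point. Replies depend only on the loss and its gradient at that point, so by induction the idealized and real runs coincide. The output then has $\|x_M-v_M\|>\frac14$, and Lemma~\ref{lem:stat} applies. By averaging, there is an admissible choice of hidden objects for which $\|\nabla f(\widehat w)\|^2\ge\varepsilon^2/512$ with probability at least $\frac12$. \qed

\section{Proof of the Minimax Rate}\label{app:minimax}

Write $r=\sqrt{L\Delta\sigma^2/(KET)}$ and $R=\min_m\Phi(m)$. For a cut $m$, let $b^*$ be its highest tier. H\"older's inequality gives $1=\sum_b\alpha_b\le Z_1^{5/6}(\sum_{b\ge0}4^{-b})^{1/6}$. Together with $\alpha_{b^*}\ge1/N$, this yields
\begin{equation}\label{eq:Dbounds}
\max\{\sqrt{3/4},\,2^{b^*}/N^3\}\le\cD_m\le2\cdot2^{b^*}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax}(i)}

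Since $1/p_i\le K+1/\tilde p_i$, the policy satisfies
\[
A_b^2\le\frac KN\alpha_b^22^b+3Z_1(\alpha_b^32^b)^{3/5},\qquad\text{so}\qquad
\sum_bA_b^{4/3}\le\Big(\frac KN\Big)^{2/3}Z_2+3^{2/3}Z_1^{5/3}.
\]
Hence $V\le3\sqrt2\,\cD_m$. Similarly, $V'\le K/N_m+3$. Also $\chi^2=N/N_m-1$. By~\eqref{eq:Dbounds}, the first two terms in Theorem~\ref{thm:formal} total at most $C\Phi(m)$.

Choose $\mu$ with $\mu^2L_s^2m\le L\Delta/T$. Then~\eqref{eq:rem} holds with $\epsilon=1/3$. By~\eqref{eq:Dbounds}, $\Phi(m)\ge\sqrt{L\Delta\sigma^2D/(N^4ET)}$. Thus $\mathcal E_T\le\Phi(m)$ as soon as
\[
T\ge\frac{(C')^2N^4L\Delta}{\sigma^2}\cdot\frac{(E+D)^2}{ED}.
\]
The last factor is at most $2(E+D)$, so the horizon condition suffices. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(ii)}

By~\eqref{eq:Dbounds}, $r/2\le R\le3r\sqrt{1+\max_id_i/q}$. For a suitable $C_\star$, the horizon condition therefore gives $L\Delta/(2Q)\le R\le L\Delta$. We construct a design with
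\begin{equation}\label{eq:goal}
\cI\le CKr^2/R^2\qquad\text{and}\qquad\kappa R\le C\zeta^2,
\end{equation}
whose registers are larger than a sufficiently large multiple of $\log(2NQ)$. Proposition~\ref{prop:lower} then applies with $\varepsilon^2$ a small absolute multiple of $R$.

If $R\le6r$, take one group containing all clients, with large registers beyond $\max_id_i$. Then $\cI=K$ and $\kappa=0$, so~\eqref{eq:goal} holds.

Now let $R>6r$, and put $U(k)=r\sqrt{K/k}+\zeta^2(N/k-1)$. Since $U(N)\le r$, there is a smallest cut $m$ with $U(N_m)\le R/2$. For this cut, $\Phi(m)\ge R$ and~\eqref{eq:Dbounds} give
\begin{equation}\label{eq:Dlarge}
2^{-b^*-1}\le1/\cD_m\le4r^2/R^2 .
\end{equation}
Let $k=|\{i:d_i<m\}|$. By minimality, $k=0$ or $U(k)>R/2$. The other $N-k$ clients all lie in tier $b^*$.

Assign registers to the tiers of this cut as follows. Tier $0$ receives large registers beyond $\max_id_i$. Tier $b\ge1$ receives two registers of size $n_b=\lfloor q2^{b-3}\rfloor$ within the coordinates $(q2^{b-2},q2^{b-1}]$. These lie in the ZO segment of every client in the tier. Since the tier is nonempty, some $d_i$ lies in $(q,q2^b]$, so the hypothesis on the $d_i$ makes $n_b$ large enough. With these registers, every $i\in\cT_b$ has $\varrho_i\le48\cdot2^{-b}$.

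\paragraph{Case 1: $k\ge N/2$.}
Here $r\sqrt{K/k}\le\sqrt2\,r<R/4$. Hence $R<4\zeta^2(N-k)/k\le8\zeta^2\alpha_{b^*}$. Use the tiers as groups, with preliminary weights
\[
\lambda_b^0=\frac{(\alpha_b^32^b)^{2/5}}{Z_1}\quad\text{if }Z_1^{5/2}\ge\frac{\cD_m}2,\qquad
\lambda_b^0=\frac{(\alpha_b^22^b)^{2/3}}{Z_2}\quad\text{otherwise}.
\]
Discard the tiers with $\lambda_b^0<\alpha_b^2/2$, whose total weight is at most $\frac12$, and renormalize. The remaining tiers satisfy $\lambda_b^0\le\lambda_b\le2\lambda_b^0$ and $P_b\le2\sqrt{\lambda_b}/\alpha_b$. Therefore
\[
\iota_i\le C\,\frac{(\lambda_b^0)^{5/2}}{\alpha_b^32^b}\qquad(i\in\cT_b).
\]
The first choice of weights gives $\cI\le CK/Z_1^{5/2}$. The second gives $\cI\le\sum_i\iota_i\le CN/Z_2^{3/2}$. In both cases $\cI\le CK/\cD_m$, and~\eqref{eq:Dlarge} gives the first half of~\eqref{eq:goal}.

For the second half, $\kappa\le2\sum_b\lambda_b^0/\alpha_b$. Tiers with $\alpha_b\ge\alpha_{b^*}$ contribute at most $1/\alpha_{b^*}$ to this sum. The ratio $\lambda_b^0/\alpha_b$ is proportional to $\alpha_b^{1/5}2^{2b/5}$ or to $\alpha_b^{1/3}2^{2b/3}$. So each other tier contributes at most $2^{-2(b^*-b)/5}\lambda^0_{b^*}/\alpha_{b^*}$. Hence $\kappa\le C/\alpha_{b^*}$, and $\kappa R\le C\zeta^2$.

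\paragraph{Case 2: $k<N/2$, and either $k=0$ or $\zeta^2(N/k-1)>R/4$.}
Use the single group $\{i:d_i\ge m\}$ with the registers of tier $b^*$. Its fraction exceeds $\frac12$, so $\cI\le CK2^{-b^*}$. Also $\kappa=k/(N-k)$, so $\kappa R\le4\zeta^2$. With~\eqref{eq:Dlarge}, this gives~\eqref{eq:goal}.

\paragraph{Case 3: $0<k<N/2$ and $r\sqrt{K/k}>R/4$.}
Use one group containing all clients, again with the registers of tier $b^*$. Then $\kappa=0$. A cohort contains at most $k$ clients with $d_i<m$, so $\cI\le C(K2^{-b^*}+k)$. Since $k<16Kr^2/R^2$, \eqref{eq:Dlarge} gives~\eqref{eq:goal}.

These cases are exhaustive, which completes the proof. \qed

\end{document}
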